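\documentclass{amsart}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\GM}{\mathcal{M}}

\begin{document}

\begin{abstract}
Approximate composition lets the signal received by a component differ from the one produced by its neighbor, so that components can be connected through finite alphabets. We ask how small these alphabets can be if the composed abstraction must follow the concrete network within a given precision, at all times and for all inputs that keep the outputs in their operating range. For stable discrete-time linear networks with fully actuated outputs, and for precisions below a threshold set by the component gains, we show that one convex program gives the best precision up to the square root of a logarithm. The lower bound holds for local abstractions of any type and with any amount of memory. The upper bound needs no actuation assumption and comes from a deterministic local rule for choosing the mismatches. As applications, we find the growth of the alphabets in cascades of identical components. We also show that a ring of $N$ oscillators with Courant number $c$ and damping $1/N$ needs $N^{(2/\pi)\arcsin c+o(1)}$ symbols per interface, whereas a plain grid needs at least of the order of $N^2$.
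\end{abstract}

\title[Finite Interfaces for Interconnected Linear Systems]{Finite Interfaces for Interconnected Linear Systems: How coarse can an approximate composition be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Symbolic control replaces a dynamical system by a discrete model on which verification and synthesis can be automated \cite{Tab09}. For a large network, this model is assembled from models of the components. The signals that the components exchange must then be discretized too, and the sizes of the resulting alphabets determine how many internal inputs each local model has to handle.

Saoud, Jagtap, Zamani and Girard \cite{SJZG20} introduced approximate composition to deal with this discretization. It lets the internal input of a component differ from the outputs of its neighbors by a prescribed amount. Given local abstractions, possibly of different types, they show how large this amount should be for the composed abstraction to simulate the network. Every mismatch within the tolerance is allowed, and the mismatches may add up along the network.

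In this paper, we let the components choose their mismatches, and we ask the converse question: \emph{over all types of local abstractions, what are the coarsest interfaces that reproduce a given network with a given precision?}

We answer it for linear networks. To state the answer, suppose that the outputs are scalar with operating range $[-1,1]$, and that component $j$ has $K_j$ output symbols. Let $T_{ij}$ be the impulse response of the network from a perturbation of output $j$ to output $i$. A plain grid gives a precision of order $\max_i\sum_j\|T_{ij}\|_{\ell_1}/K_j$. The quantity that governs the best precision is instead
\[
\Psi=\inf_{p_1,\dots,p_N}\ \max_i\ \sum_j\frac{\|T_{ij}*p_j\|_{\ell_2}}{K_j},
\]
where the $p_j$ are causal filters with $p_j(0)=1$.

Our contribution has three parts. First, suppose that the outputs are fully actuated and the components have gain at most $\gamma$. We prove that no compositional abstraction has precision better than $\min\{\Psi/5,1/(1+2\gamma)\}$ (Theorem~\ref{thm:lower}). Second, for every stable network we construct an abstraction with precision $35\sqrt{\Lambda}\,\Psi$, where $\Lambda$ is logarithmic in the number of outputs, in $\gamma$ and in the first moment of $T$ (Theorem~\ref{thm:upper}). The factor $\sqrt\Lambda$ cannot be removed, and both theorems cover vector outputs. Third, we evaluate $\Psi$ for cascades and for a lightly damped ring of oscillators. In the ring, the alphabets grow as a power of $N$ whose exponent is the fraction of frequencies that propagate.

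\textbf{Related works:}
Compositional constructions of accurate finite abstractions are given in \cite{TI08,PPD16,SZ19,LNZ21}, under conditions of incremental stability or small-gain type. Recently, \cite{SBSJS26} obtained bisimulation results within the framework of \cite{SJZG20}. These works provide sufficient quantization parameters. Lower bounds on the size of an abstraction of a single system are derived from rate-distortion theory in \cite{DG25}.

The closest work on the constructive side concerns the dynamic quantizers of Azuma and Sugie \cite{AS08} and their decentralized version \cite{MAS09}. As in sigma-delta modulation \cite{DD03}, past rounding errors are fed back through a linear filter, and the filter is optimized for the worst-case error. We use the same feedback structure, but we do not round to the nearest point. Example~\ref{ex:separation} shows that this can gain a polynomial factor over the best filter with nearest-point rounding. Limits for a single converter are studied in \cite{OMR10}. For diffusion on lattices and tori, first-order error feedback keeps the error bounded \cite{CS06,FGS12}. For stochastic signals and mean-square error, rate bounds are known for a single link \cite{SDO11,TKPM17} and for linear computation in networks \cite{YGK17}.

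Our proofs borrow the rectangle argument of communication complexity \cite{KN97}, the volume counting of data-rate theorems \cite{NFZE07}, and the exponential potentials of Spencer \cite{Spe77} and Raghavan \cite{Rag88}. The form of the result is inspired by the approximation of hereditary discrepancy by a factorization norm \cite{MNT20}.

Relative to this literature, the results below have the following features:
\begin{itemize}
\item the two bounds nearly match on each individual network, whatever its topology, and need no small-gain condition;
\item the lower bound covers all local abstractions, rather than a parametrized family of quantizers;
\item the alphabets are fixed and the error is bounded at every instant, as safety specifications require.
\end{itemize}
The resource that we optimize is the interface. We do not claim that our construction has few local states.

\section{Networks of Linear Systems and Finite Interfaces}

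\textbf{Notations:} We write $\|\cdot\|$ for the infinity norm of a vector and $\log$ for the natural logarithm. A sequence of matrices $F=(F(t))_{t\ge0}$ is identified with the power series $\sum_tF(t)s^t$, so products of sequences are convolutions. We set
\[
\|F\|_1=\max_a\sum_{b,t}|F_{ab}(t)|,\qquad \|F\|_\w=\max_a\sum_{b,t}(1+t)|F_{ab}(t)|.
\]
Both norms are submultiplicative. For a sequence $f$ of row vectors, $\|f\|_2$ is the Euclidean norm of all its entries.

We first recall the composition introduced in \cite{SJZG20}. Let $I=\{1,\dots,N\}$, and let $\mathcal N(j)\subseteq I$ be the set of components whose outputs are read by component $j$. Self-loops are allowed.

\begin{definition}
For $j\in I$, let $S_j$ be a transition system with states $x_j$, external inputs $u_j$, internal inputs $w_j$, successor sets $\Delta_j(x_j,u_j,w_j)$ and output map $H_j$. Let $M=(\mu_1,\dots,\mu_N)\ge0$. The \emph{$M$-approximate composition} has product sets of states, initial states and external inputs. The successors of $x$ under $u$ form the set
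\begin{equation}\label{eq:comp}
\prod_{j\in I}\ \bigcup\Big\{\Delta_j(x_j,u_j,w_j)\ :\ \mathbf d\big(w_j,(H_k(x_k))_{k\in\mathcal N(j)}\big)\le\mu_j\Big\},
\end{equation}
where $\mathbf d$ is a pseudometric on internal inputs. The composition is \emph{exact} if $M=0$ and $\mathbf d$ is a metric.
\end{definition}

The concrete network is the exact composition, $w_{jk}=y_k$, of the components
\[
x_j(t+1)=A_jx_j(t)+\sum_{k\in\mathcal N(j)}B_{jk}w_{jk}(t)+E_ju_j(t),\qquad y_j=C_jx_j\in\R^{m_j},
\]
with real matrices, $x_j(0)=0$ and $u_j(t)\in U_j$. Let $m=\sum_jm_j$. Let $G$ be the $m\times m$ sequence with blocks $G_{jk}=\sum_{t\ge1}C_jA_j^{t-1}B_{jk}s^t$ for $k\in\mathcal N(j)$, and zero blocks elsewhere. Let $v_j$ be the output that component $j$ produces under $u_j$ when its internal inputs vanish. Then
\begin{equation}\label{eq:net}
y=Gy+v,\qquad\text{that is,}\qquad y=Tv\quad\text{with}\quad T=(\mathrm{Id}-G)^{-1}.
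\end{equation}
Note that $G(0)=0$ and $T(0)=\mathrm{Id}$. We set
\[
\gamma=\|G\|_1,\qquad \tau=\|T\|_\w,\qquad \Lambda=\log\big(3m(1+\gamma)\tau\big).
\]
The network is said to be:
\begin{itemize}
\item \emph{stable}, if $\gamma$ and $\tau$ are finite. This holds when the components and their interconnection are asymptotically stable;
\item \emph{fully actuated}, if $\gamma$ is finite and, for each $j$, every $v_j$ with $v_j(0)=0$ and $\sup_t\|v_j(t)\|\le1+2\gamma$ is produced by inputs $u_j(t)\in U_j$ that depend only on $v_j(1),\dots,v_j(t+1)$.
\end{itemize}
For finite $\gamma$, full actuation holds if each $C_jE_j$ has full row rank and the inputs are unconstrained. It also holds if $C_j=E_j=\mathrm{Id}$ and each $U_j$ is a large enough box.

The outputs are scaled so that their operating range is $[-1,1]^m$. An input sequence $u(0),\dots,u(n-1)$ is \emph{admissible} if $\|y(t)\|\le1$ for all $t\le n$.

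\begin{definition}\label{def:abs}
Let $\mathbf K=(K_1,\dots,K_N)$ be positive integers. An \emph{abstraction with interface $\mathbf K$} is an approximate composition of transition systems $\hat S_j$, where $\hat S_j$ has external input set $U_j$ and at most $K_j$ output symbols. Each symbol carries a value in $\R^{m_j}$, and $\hat y(t)$ is the vector of values at time $t$. The abstraction has \emph{precision} $\varepsilon$ if, for every $n\ge0$ and every admissible input sequence of length $n$:
\begin{itemize}
\item[(i)] no run of the abstraction under this sequence blocks before time $n$;
\item[(ii)] every such run satisfies $\|\hat y(t)-y(t)\|\le\varepsilon$ for all $t\le n$.
\end{itemize}
The infimum of the achievable precisions is denoted by $\varepsilon^*(\mathbf K)$.
\end{definition}

\begin{remark}
Since the concrete network is deterministic, Definition~\ref{def:abs} amounts to approximate bisimulation with equal external inputs, up to the exit from the operating range. It asks for more than the one-sided relations of \cite{SJZG20}, which do not limit spurious behaviors. The systems $\hat S_j$ may be infinite or nondeterministic, and they may be designed with knowledge of the whole network. Distinct symbols may carry the same value. Any local rule for quantizing $u_j$ can be absorbed into $\hat S_j$. The constant output $0$ always has precision $1$.
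\end{remark}

We now define the convex program. For an $m\times m$ sequence $F$, let $F_{aj}$ be the part of row $a$ that lies in the $m_j$ columns of component $j$, and let
\[
\|F\|_{1,2}=\max_{a}\sum_{j\in I}\|F_{aj}\|_2 .
\]
Young's inequality gives
\begin{equation}\label{eq:young}
\|HF\|_{1,2}\le\|H\|_1\|F\|_{1,2}.
\end{equation}

\begin{definition}
A \emph{filter} is a block-diagonal sequence $P=\mathrm{diag}(P_1,\dots,P_N)$, with blocks of size $m_j\times m_j$, such that each $P_j(0)$ is lower triangular with positive diagonal. It is \emph{feasible} for $\mathbf K$ if $\det P_j(0)\ge1/K_j$ for all $j$. We set
\[
\Psi(\mathbf K)=\inf\big\{\|TP\|_{1,2}\ :\ P\text{ is feasible for }\mathbf K\big\}.
\]
\end{definition}

The objective and the feasible set are convex. Since $T(0)=\mathrm{Id}$, every diagonal entry of $P(0)$ is at most $\|TP\|_{1,2}$. In particular $\Psi(\mathbf K)>0$. For a stable network, constant filters show that $\Psi(\mathbf K)$ is finite.

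\section{A Lower Bound for All Abstractions}

In this section, we extract a feasible filter from an arbitrary abstraction. We begin with an auxiliary lemma, which provides a large product set of behaviors that generate the same symbols. Here $\mathrm{vol}$ denotes Lebesgue outer measure.

\begin{lemma}\label{lem:rect}
Suppose that a fully actuated network has an abstraction with interface $\mathbf K$ and precision $\varepsilon\le1/(1+2\gamma)$. For every $n\ge1$ there are sets $Z_j^n\subseteq([-\frac12,\frac12]^{m_j})^n$, $j\in I$, with $\mathrm{vol}(Z_j^n)\ge K_j^{-n}$, such that
\begin{equation}\label{eq:rect}
\|(T(\xi-\xi'))(t)\|\le2\varepsilon\qquad\text{for all }\xi,\xi'\in\textstyle\prod_jZ^n_j\text{ and }t\le n.
\end{equation}
The elements of $Z_j^n$ are indexed by the times $1,\dots,n$, and we put $\xi(0)=0$.
\end{lemma}

\begin{proof}
The $j$th factor in \eqref{eq:comp} depends only on the state of $\hat S_j$, on $u_j$ and on the symbols of the neighbors. For each value of these data for which the factor is nonempty, select one of its elements. Fix also an initial state. Each admissible input sequence then determines one run.

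By induction on $n$, we construct the sets $Z_j^n$ and a sequence of symbols up to time $n$, with values $\hat y(0),\dots,\hat y(n)$, having the following property. For every $\xi\in\prod_jZ_j^n$, the input sequence that produces
\begin{equation}\label{eq:adv}
v(t)=\xi(t)-(G\hat y)(t),\qquad t\le n,
\end{equation}
is admissible and generates exactly these symbols. For $n=0$, take the symbols of the initial state, and let $Z_j^0$ consist of the empty sequence, with volume $1$.

Assume the property for $n$, and extend $\xi\in\prod_jZ_j^n$ by any $\xi(n+1)\in[-\frac12,\frac12]^m$. Since $G(0)=0$, formula \eqref{eq:adv} defines $v(n+1)$ from symbols that are already fixed. Their values have norm at most $1+\varepsilon\le2$. Hence $\|v(n+1)\|\le\frac12+2\gamma$, and $v(n+1)$ can be produced. By \eqref{eq:net},
\[
\|y(n+1)\|=\|(G(y-\hat y))(n+1)+\xi(n+1)\|\le\gamma\varepsilon+\tfrac12\le1 .
\]
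So the extended input sequence is admissible and the run continues.

Up to time $n$, the system $\hat S_j$ has read fixed symbols and external inputs that depend only on $\xi_j$. Its symbol at time $n+1$ is therefore a function of $\xi_j\in Z_j^n\times[-\frac12,\frac12]^{m_j}$ alone. This set has volume at least $K_j^{-n}$. By subadditivity, some symbol has a preimage of volume at least $K_j^{-n-1}$. Choose this symbol and let $Z_j^{n+1}$ be its preimage. Doing so for each $j$ completes the induction.

Finally, the outputs associated with $\xi$ and $\xi'$ differ by $T(\xi-\xi')$, and both are within $\varepsilon$ of $\hat y$.
\end{proof}

\begin{theorem}\label{thm:lower}
If a fully actuated network has an abstraction with interface $\mathbf K$ and precision $\varepsilon\le1/(1+2\gamma)$, then
\[
\Psi(\mathbf K)\le\sqrt{2\pi\e}\;\varepsilon\le5\varepsilon .
\]
\end{theorem}

\begin{proof}
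Fix $n$, and let $\zeta_j$ be uniformly distributed on the closure of the set $Z_j^n$ of Lemma~\ref{lem:rect}. Order its coordinates by time and write its covariance matrix as $R_jR_j^\top$, with $R_j$ lower triangular with positive diagonal. Let $R_j(t,t')$ be the $m_j\times m_j$ blocks of $R_j$, taken to be zero unless $1\le t'\le t\le n$. Each coordinate of $\zeta_j$ has variance at most $\frac14$, so all entries of $R_j$ are bounded by $\frac12$.

The differential entropy of $\zeta_j$ is at least $-n\log K_j$. It is at most that of a Gaussian vector with the same covariance \cite{CT06}, which is $\frac{nm_j}{2}\log(2\pi\e)+\log\det R_j$. Hence
\begin{equation}\label{eq:det}
(\det R_j)^{1/n}\ge(2\pi\e)^{-m_j/2}/K_j .
\end{equation}

Fix a row $a$ and a time $t\le n$. Since \eqref{eq:rect} holds on a product set, the oscillations of the functions $\xi_j\mapsto(T_{aj}\xi_j)(t)$ on the sets $Z_j^n$ sum to at most $2\varepsilon$. A standard deviation is at most half of the oscillation. Computing the standard deviation of $(T_{aj}\zeta_j)(t)$ from $R_j$, we get
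\begin{equation}\label{eq:rows}
\sum_j\|F_{aj}^t\|_2\le\varepsilon,\qquad\text{where}\quad F^t_{aj}(k)=\sum_{l=0}^kT_{aj}(l)R_j(t-l,t-k).
\end{equation}

We now average over time. Let $P_j^n(k)=\frac1n\sum_{t=1}^nR_j(t,t-k)$. These matrices are uniformly bounded, so along a subsequence of $n$ they converge, for all $j$ and $k$, to matrices $P_j(k)$. For $l\le k$, the average $\frac1n\sum_{t=1}^nR_j(t-l,t-k)$ differs from $P_j^n(k-l)$ by at most $l/(2n)$ in each entry. Therefore
\[
\frac1n\sum_{t=1}^nF_{aj}^t(k)\longrightarrow(T_{aj}P_j)(k)\qquad\text{for every }k .
\]
By \eqref{eq:rows} and the triangle inequality, $\sum_j\|\frac1n\sum_tF^t_{aj}\|_2\le\varepsilon$. Fatou's lemma then gives $\sum_j\|T_{aj}P_j\|_2\le\varepsilon$ for every $a$.

The matrix $P_j^n(0)$ is lower triangular, and each of its diagonal entries is the average of $n$ diagonal entries of $R_j$. The inequality of arithmetic and geometric means yields $\det P_j^n(0)\ge(\det R_j)^{1/n}$. By \eqref{eq:det}, the filter $\sqrt{2\pi\e}\,P$ is feasible for $\mathbf K$, and the theorem follows.
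\end{proof}

Intuitively, what the symbols fail to reveal about component $j$ behaves like a noise whose innovation is bounded below in terms of $K_j$. An abstraction can shape the spectrum of this noise, but it cannot remove the innovation. The components can also conspire, which is why their contributions add linearly.

\begin{remark}
The proof is unchanged if every component reads all the symbols, and if $\hat y(t)$ is any function of the symbols emitted up to time $t$. Moreover, a system with $K_j$ states emits at most $K_j$ symbols. Theorem~\ref{thm:lower} therefore also bounds the number of states of local abstractions from below.
\end{remark}

\section{Construction of Near-optimal Interfaces}

We now go in the other direction and turn a filter into an abstraction.

\subsection{Filtered rounding}\label{sec:filtered}

Let $P$ be a filter, and let $\eta_1,\dots,\eta_m$ be the diagonal entries of $P(0)$. The system $\hat S_j$ runs a copy $\hat x_j$ of the concrete component, driven by $u_j$ and by the symbols of its neighbors. It emits
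\[
\hat y_j=C_j\hat x_j+P_jr_j ,
\]
where $r_j(t)=0$ for $t\le0$. For $t\ge1$, the coordinates $r_b(t)$ of $r_j(t)$ are chosen in increasing order of $b$ so that $\hat y_b(t)\in\eta_b\Z$. Since $P_j(0)$ is lower triangular, this requirement reads $r_b(t)\in\phi+\Z$, for an offset $\phi\in[0,1)$ that the component already knows. We always take
\begin{equation}\label{eq:choice}
r_b(t)\in\{\phi,\phi-1\}.
\end{equation}
The systems $\hat S_j$ are composed exactly. The copies $\hat x_j$ then follow a run of an approximate composition of the concrete components, with mismatch $Pr$. We have $\hat y=G\hat y+v+Pr$, and thus
\begin{equation}\label{eq:error}
\hat y-y=TPr .
\end{equation}

Finally, we delete the transitions that lead to a symbol outside $[-2,2]^{m_j}$. If the right-hand side of \eqref{eq:error} is bounded by some $\varepsilon\le1$, no admissible input uses a deleted transition, and the abstraction has precision $\varepsilon$. Coordinate $b$ has $2\lfloor2/\eta_b\rfloor+1$ possible values. This number is at least $2/\eta_b$, and it is at most $5/\eta_b$ when $\eta_b\le1$.

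The classical choice in \eqref{eq:choice} is \emph{nearest-point rounding}, for which $|r_b(t)|\le\frac12$. With a constant diagonal filter, we call it the \emph{plain grid}. The next lemma is the analogue in our setting of the performance formula of \cite{AS08}.

\begin{lemma}\label{lem:nearest}
If $\frac12\|TP\|_1\le1$, nearest-point rounding has precision $\frac12\|TP\|_1$. In a fully actuated network, it has no precision smaller than $\min\{1,\frac12\|TP\|_1\}$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:error}. For the second, let $0<\theta<\min\{1,\frac12\|TP\|_1\}$. There are a horizon $n$ and a sequence $r$, with $r(0)=0$ and entries in $(-\frac12,\frac12)$, such that $\max_{t\le n}\|(TPr)(t)\|=\theta$. Take $v=-Pr$ up to time $n$. Then $y=-TPr$ stays in the operating range, and $v=(\mathrm{Id}-G)y$ is bounded by $1+\gamma$, so it can be produced. By induction, the rounding errors are exactly $r$ and $\hat y=0$. The error thus reaches $\theta$.
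\end{proof}

\subsection{Choice of the rounding errors}

To reach $\Psi$, we must replace $\ell_1$ norms by $\ell_2$ norms. The freedom in \eqref{eq:choice} makes this possible. We use an exponential potential as in \cite{Spe77,Rag88}, with a discount that keeps it bounded over an infinite horizon.

\begin{lemma}\label{lem:round}
Let $f_1,\dots,f_m$ be sequences of row vectors of length $m_j$, supported on $\{0,\dots,L-1\}$. There is a deterministic rule for the choices \eqref{eq:choice} of component $j$, using only the current offset and the choices of the last $L$ time steps, such that, whatever the offsets are,
\[
|(f_ar_j)(t)|\le\|f_a\|_2\sqrt{\tfrac12\log(6mL)}\qquad\text{for all }a\text{ and }t .
\]
\end{lemma}

\begin{proof}
Discard the zero sequences and normalize the others so that $\|f_a\|_2=1$. Let $\lambda=\sqrt{8\log(6mL)}$. Regard the zero values at times $t\le0$ as choices already made. For an index $a$, a sign $\sigma=\pm1$ and a time $t'$, let
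\[
W_{a,\sigma,t'}=\prod\exp\big(\lambda\sigma\beta r-\lambda^2\beta^2/8\big).
\]
The product runs over the scalar choices $r$ made so far, and $\beta$ is the coefficient of that choice in $(f_ar_j)(t')$. During time step $t$, the rule takes the value in \eqref{eq:choice} that gives the smaller value of
\[
\Phi_t=\sum_{a,\sigma}\sum_{k=0}^{L-1}\e^{k/L}\,W_{a,\sigma,t+k},
\]
with ties broken in favor of $\phi$.

Consider the random choice $r=\phi$ with probability $1-\phi$, and $r=\phi-1$ with probability $\phi$. It has mean zero and lies in an interval of length one. Hoeffding's lemma \cite{Hoe63} gives $\mathbb E\,\e^{zr}\le\e^{z^2/8}$ for every real $z$. This random choice does not increase $\Phi_t$ in expectation, so the rule does not increase $\Phi_t$.

We claim that $\Phi_t\le2\e mL$ throughout. This holds at the start of step $1$, when no $W$ exceeds $1$. In passing from step $t$ to step $t+1$, the terms with $t'=t$ are dropped and the other weights are multiplied by $\e^{-1/L}$. At most $2m$ terms enter, with $t'=t+L$ and $W=1$. Hence
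\[
\Phi_{t+1}\le\e^{-1/L}(\Phi_t+2\e m)\le\e^{-1/L}\,2\e m(L+1)\le2\e mL .
\]

At the end of step $t$, we therefore have
\[
\exp\big(\lambda\sigma(f_ar_j)(t)-\lambda^2/8\big)=W_{a,\sigma,t}\le6mL
\]
for both signs. Thus $|(f_ar_j)(t)|\le\lambda/8+\log(6mL)/\lambda$, which is the stated bound.
\end{proof}

\subsection{Near-optimal precision}

Lemma~\ref{lem:round} applies to finite sequences. The next lemma shows that a filter can be shortened at a constant cost.

\begin{lemma}\label{lem:short}
Consider a stable network, and let $\kappa=(1+\gamma)\tau$ and $L=\lceil m\kappa^3\rceil$. Let $P$ be a filter with $\|TP\|_{1,2}\le J$. There is a filter $Q$ supported on $\{0,\dots,L-1\}$, with $Q(0)=P(0)$, such that
\[
\|F\|_{1,2}\le2J\qquad\text{and}\qquad\|TQ-F\|_1\le J,
\]
where $F$ consists of the first $L$ coefficients of $TQ$.
\end{lemma}

\begin{proof}
Since $P=(\mathrm{Id}-G)TP$, inequality \eqref{eq:young} gives $\|P\|_{1,2}\le(1+\gamma)J$. Let $\rho=1-1/\kappa\in[0,1)$, and write $H^\rho(t)=\rho^tH(t)$ for any sequence $H$. Then
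\[
TP^\rho=(TP)^\rho+(T-T^\rho)P^\rho,\qquad\|T-T^\rho\|_1\le(1-\rho)\tau=\frac1{1+\gamma}.
\]
Using \eqref{eq:young} again, we get $\|TP^\rho\|_{1,2}\le2J$. Let $Q$ consist of the first $L$ coefficients of $P^\rho$. The first $L$ coefficients of $TQ$ and $TP^\rho$ agree, which proves the first bound.

The entries of $P$ are bounded by $(1+\gamma)J$, and $\sum_t(1+t)\rho^t=\kappa^2$. Therefore $\|TQ\|_\w\le\tau\,m(1+\gamma)J\kappa^2\le LJ$. The second bound follows from $\|TQ-F\|_1\le\|TQ\|_\w/L$.
\end{proof}

\begin{theorem}\label{thm:upper}
Every stable network has, for every $\mathbf K$, a deterministic abstraction with interface $\mathbf K$ and precision $35\sqrt\Lambda\,\Psi(\mathbf K)$. If the network is also fully actuated, then
\[
\min\Big\{\frac{\Psi(\mathbf K)}5,\ \frac1{1+2\gamma}\Big\}\ \le\ \varepsilon^*(\mathbf K)\ \le\ 35\sqrt\Lambda\;\Psi(\mathbf K).
\]
\end{theorem}

\begin{proof}
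Write $\Psi=\Psi(\mathbf K)$ and note that $\Lambda>1$. If $35\sqrt\Lambda\,\Psi\ge1$, the constant output $0$ suffices. Otherwise, take a feasible $P$ with $\|TP\|_{1,2}\le J:=2\Psi$, and let $Q$, $F$ and $L$ be given by Lemma~\ref{lem:short}. Apply the construction of Subsection~\ref{sec:filtered} to the filter $5Q$. Let component $j$ use the rule of Lemma~\ref{lem:round} with $f_a=F_{aj}$.

The entries of $r$ are bounded by $1$, so \eqref{eq:error} gives
\[
\|\hat y(t)-y(t)\|\le5\|F\|_{1,2}\sqrt{\tfrac12\log(6mL)}+5\|TQ-F\|_1 .
\]
Since $6mL\le12m^2\kappa^3\le(3m\kappa)^3$, the right-hand side is at most
\[
10\Psi\big(\sqrt{6\Lambda}+1\big)\le35\sqrt\Lambda\,\Psi<1 .
\]
The steps are $\eta_b=5P_{bb}(0)\le10\Psi\le1$. Component $j$ therefore has at most $\prod_b(5/\eta_b)=1/\det P_j(0)\le K_j$ symbols, the product being over its coordinates. The lower bound is Theorem~\ref{thm:lower}.
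\end{proof}

\begin{remark}
The state of $\hat S_j$ consists of $\hat x_j$ and the last $L$ values of $r_j$. If the matrices $A_j$ are Schur and the sets $U_j$ are bounded, it can be made finite with the same interface and an arbitrarily small loss of precision. Indeed, $\hat x_j$ is then bounded, and we may round $u_j$, $\hat x_j$ and the offsets to fine grids, storing the current symbol in the state. Lemma~\ref{lem:round} holds for any offsets, so this only adds to \eqref{eq:error} a term $T\nu$ with $\nu$ uniformly as small as we wish. Note also that, by Lemma~\ref{lem:short}, filters of length $L$ approximate $\Psi$ within a factor $3$. This gives a finite-dimensional convex program.
\end{remark}

For scalar outputs, let $\psi=\Psi(1,\dots,1)$, so that $\Psi(K,\dots,K)=\psi/K$. Let $K^*(\varepsilon)$ be the least $K$ for which precision $\varepsilon$ is achievable with interface $(K,\dots,K)$. Theorems~\ref{thm:lower} and~\ref{thm:upper} and Lemma~\ref{lem:nearest} give the following.

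\begin{corollary}\label{cor:scalar}
For a stable, fully actuated network with scalar outputs, and for $0<\varepsilon<1/(1+2\gamma)$,
\[
\frac{\psi}{5\varepsilon}\le K^*(\varepsilon)\le\Big\lceil\frac{35\sqrt\Lambda\,\psi}{\varepsilon}\Big\rceil .
\]
A plain grid with precision $\varepsilon$ needs $K\ge\|T\|_1/\varepsilon$.
\end{corollary}

We close the section with two fully actuated examples, in which each component has a scalar output and $K$ symbols. The first shows that the factor $\sqrt\Lambda$ is needed.

\begin{example}
Let $y_1=v_1$. For each $\sigma\in\{\pm1\}^\ell$, add a component $y_\sigma=(\sum_{t=1}^\ell\sigma_ts^t)y_1+v_\sigma$. Here $\gamma=\ell$, $\Lambda=\Theta(\ell)$ and $\Psi\le(1+\sqrt\ell)/K$. Suppose that a precision $\varepsilon\le1/(1+2\ell)$ is achieved, and apply Lemma~\ref{lem:rect} with $n=q\ell+1$. By \eqref{eq:rect}, two elements of $Z_1^n$ are at $\ell_1$ distance at most $2\varepsilon$ on each of the first $q$ blocks of $\ell$ times. Hence $K^{-n}\le((4\varepsilon)^\ell/\ell!)^q$. Letting $q\to\infty$ gives $\varepsilon\ge\ell/(4\e K)$. For large $K$, the ratio $\varepsilon^*/\Psi$ is thus of order $\sqrt\Lambda$.
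\end{example}

The second shows that no choice of filter makes nearest-point rounding near-optimal in general.

\begin{example}\label{ex:separation}
Let $\ell$ be a power of two. The two Rudin--Shapiro polynomials of length $\ell$ have coefficients $\pm1$, and their squared moduli sum to $2\ell$ on the unit circle. Multiply them by $s/\sqrt\ell$ to obtain $f_2$ and $f_3$. Consider $y_1=v_1$ and $y_i=f_iy_1+v_i$ for $i=2,3$. Then $\Psi\le2/K$, and Theorem~\ref{thm:upper} gives precision $O(\sqrt{\log2\ell}/K)$.

Now take nearest-point rounding with any filter $P$. Let $p=P_1$, so that $p(0)\ge2/K$, and let $D=\|TP\|_1$. Each of $\|p\|_1$, $\|f_2p\|_1$ and $\|f_3p\|_1$ is at most $D$, and the coefficients of $f_ip$ are bounded by $D/\sqrt\ell$. By Parseval's identity,
\[
2p(0)^2\le2\|p\|_2^2=\|f_2p\|_2^2+\|f_3p\|_2^2\le2D^2/\sqrt\ell .
\]
By Lemma~\ref{lem:nearest}, the precision is no better than $\min\{1,\ell^{1/4}/K\}$.
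\end{example}

\section{Case studies}

In this section, we evaluate $\psi$ for two families of networks. The first shows how the frequency response of a component determines the growth of the interfaces. The second has feedback loops and produces fractional exponents.

Write $\tilde f(\omega)=\sum_tf(t)\e^{\ii\omega t}$. Integrals and $L^2$ norms are taken over $[-\pi,\pi]$ with the measure $d\omega/2\pi$, and $\GM(W)=\exp\int\log W$. We use two standard facts on Hardy spaces \cite[Chapter~17]{Rud87}:
\begin{itemize}
\item[(a)] If $\|p\|_2<\infty$ and $p(0)\ge1$, then $\GM(|\tilde p|)\ge1$. By Jensen's inequality, $\|W\tilde p\|_{L^2}\ge\GM(W)$ whenever $\log W$ is integrable.
\item[(b)] If $W\ge1$ is even and $\log W$ is integrable, there is a real sequence $p$ with $\|p\|_2<\infty$, $p(0)=1$ and $|\tilde p|=\GM(W)/W$ almost everywhere (an outer function).
\end{itemize}

\subsection{Cascades}

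\subsubsection{Model description}
Let $g$, with $g(0)=0$, be the impulse response of an asymptotically stable component with scalar internal input and scalar output. For $N\ge2$, consider the fully actuated cascade
\[
y_1=v_1,\qquad y_j=g\,y_{j-1}+v_j\quad(2\le j\le N).
\]
Here $\gamma=\|g\|_1$, and $T_{ij}=g^{i-j}$ for $i\ge j$. For instance, a road section without exit, in a linear traffic model of the kind used in \cite{SJZG20}, has $g=\beta s/(1-(1-\beta)s)$ with $0<\beta<1$. It falls under case (i) below.

\subsubsection{Size of the interfaces}

\begin{theorem}
Let $0<\varepsilon<1/(1+2\gamma)$. The following hold, with constants $C$ that depend only on $g$.
\begin{itemize}
\item[(i)] If $|\tilde g|\le1$ and $|\tilde g|\not\equiv1$, then $K^*(\varepsilon)\le C/\varepsilon$ for all $N$.
\item[(ii)] If $|\tilde g|\equiv1$, then $N/(5\varepsilon)\le K^*(\varepsilon)\le CN\sqrt{\log N}/\varepsilon$.
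\item[(iii)] If $\max|\tilde g|>1$, then $\frac1N\log K^*(\varepsilon)\to h:=\int\log\max\{1,|\tilde g|\}$ as $N\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The function $1-|\tilde g|^2$ is real analytic, even and not identically zero. It has finitely many zeros, each of finite order. Let $q$ be a real polynomial with $q(0)=1$ such that $\tilde q$ vanishes at all of them. A high enough power $p$ of $q$ satisfies $|\tilde p|+|\tilde p'|\le C(1-|\tilde g|)^3$. For $f=g^np$ with $n\ge1$, it follows that
\[
|\tilde f|+|\tilde f'|\le Cn|\tilde g|^{n-1}(1-|\tilde g|)^3\le Cn^{-2}.
\]
By the Cauchy--Schwarz inequality, $\|f\|_1\le|f(0)|+2\|\tilde f'\|_{L^2}$. Hence $D=\sum_{n\ge0}\|g^np\|_1$ is finite, and $D\ge1$. Apply Lemma~\ref{lem:nearest} with $P_j=(\varepsilon/D)p$. This uses at most $5D/\varepsilon$ symbols.

(ii) We have $\|g^np\|_2=\|p\|_2\ge p(0)$, with equality for constant $p$. Hence $\psi=N$. Moreover, $\|f\|_\w\le C(\|\tilde f\|_{L^2}+\|\tilde f''\|_{L^2})$ gives $\|g^n\|_\w\le Cn^2$ for $n\ge1$. So $\Lambda\le C\log N$, and Corollary~\ref{cor:scalar} applies.

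(iii) Let $W=\max\{1,|\tilde g|\}^{N-1}$, so that $\GM(W)=\e^{(N-1)h}$. For a feasible filter of finite cost, rows $1$ and $N$ and fact (a) give
\[
\|TP\|_{1,2}\ge\max\{\|P_1\|_2,\|g^{N-1}P_1\|_2\}\ge\|W\tilde P_1\|_{L^2}/\sqrt2\ge\GM(W)/\sqrt2 .
\]
Conversely, the sequence $p$ of fact (b) satisfies $\|g^np\|_2\le\GM(W)$ for $n<N$, so $\psi\le N\GM(W)$. Submultiplicativity of $\|\cdot\|_\w$ gives $\Lambda\le CN$, and Corollary~\ref{cor:scalar} applies again.
\end{proof}

For comparison, a plain grid needs $K\ge\sum_{n<N}\max|\tilde g|^n/\varepsilon$. In case (i) with $\max|\tilde g|=1$, this is $N/\varepsilon$. In case (iii), its exponential rate is $\log\max|\tilde g|$, which exceeds $h$ unless $|\tilde g|$ is constant.

\subsection{A ring of oscillators}

\subsubsection{Model description}
Let $N\ge3$, $0<c\le1$ and $\rho=1-1/N$. With indices modulo $N$, consider
\[
y_j(t+1)=\rho\big[2(1-c^2)y_j(t)+c^2\big(y_{j-1}(t)+y_{j+1}(t)\big)\big]-\rho^2y_j(t-1)+u_j(t).
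\]
This is the leapfrog model of a ring of masses and springs, or of a circular $LC$ line, with Courant number $c$ and light damping. We treat all the outputs on the right-hand side as internal inputs, using a self-loop for $y_j$. Then $\gamma<3$ and $v_j(t+1)=u_j(t)$, so the network is fully actuated with $U_j=[-7,7]$. In the undamped infinite line, the frequencies that propagate are those with $|\omega|\le\omega_c:=2\arcsin c$.

\subsubsection{Size of the interfaces}

\begin{theorem}
Let $\alpha=\omega_c/\pi=\frac2\pi\arcsin c$ and $0<\varepsilon\le\frac17$. There is an absolute constant $C$ such that
\[
\frac{N^\alpha}{75\,\varepsilon}\le K^*(\varepsilon)\le\frac{C\,N^\alpha\sqrt{\log N}}{\varepsilon}.
\]
A plain grid needs $K\ge N^2/\varepsilon$.
\end{theorem}

\begin{proof}
The matrix $T$ is circulant. With $z=\rho s$, its eigenvalues are
\begin{equation}\label{eq:eig}
\frac1{(1-z\e^{\ii\omega_k})(1-z\e^{-\ii\omega_k})},\qquad\omega_k=2\arcsin\Big(c\sin\frac{\pi k}N\Big),\quad0\le k<N .
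\end{equation}
Hence $|T_{ij}(t)|\le(1+t)\rho^t$, so $\tau\le2N^4$ and $\Lambda\le C\log N$. Taking $k=0$ and $s=1$ gives $\|T\|_1\ge N^2$. By Corollary~\ref{cor:scalar}, it remains to prove that $N^\alpha/15\le\psi\le CN^\alpha$.

For the lower bound, let $V=\sum_i|\tilde T_{ij}|$. This function does not depend on $j$, and it dominates the moduli of the eigenvalues \eqref{eq:eig} at $z=\rho\e^{\ii\omega}$. In particular $V\ge\frac14$. The map $x\mapsto2\arcsin(c\sin x)$ is $2$-Lipschitz from $[0,\pi/2]$ onto $[0,\omega_c]$. So, for $|\omega|\le\omega_c$, some $\omega_k$ is within $2\pi/N$ of $|\omega|$, and
\[
V(\omega)\ge\frac N{2(1+2\pi)}\ge\frac N{15}.
\]
Let $P$ be a feasible filter of finite cost. By \eqref{eq:young}, each $P_j$ is square summable. Averaging over the rows, and using the triangle inequality and fact (a), we get
\[
\|TP\|_{1,2}\ge\frac1N\sum_j\sum_i\|T_{ij}P_j\|_2\ge\frac1N\sum_j\|V\tilde P_j\|_{L^2}\ge\GM(V)\ge\frac{N^\alpha}{15}.
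\]

For the upper bound, define $\lambda=\lambda(z)$ for $0<|z|<1$ by
\begin{equation}\label{eq:disp}
c^2(\lambda+\lambda^{-1}-2)=z+z^{-1}-2,\qquad|\lambda|<1 .
\end{equation}
Since $z+z^{-1}\notin[-2,2]$ and $c\le1$, the value prescribed for $\lambda+\lambda^{-1}$ is not in $[-2,2]$. Thus $\lambda$ is well defined and analytic, and it tends to $0$ with $z$. The Schwarz lemma gives $|\lambda|\le|z|$. From now on let $z=\rho\e^{\ii\omega}$, so that $|\lambda|^N\le1/\e$. If $i$ and $j$ are at distance $n\le N/2$ on the ring, substitution in $(\mathrm{Id}-G)T=\mathrm{Id}$ shows that
\[
\tilde T_{ij}(\omega)=\frac{\lambda^n+\lambda^{N-n}}{zc^2(\lambda^{-1}-\lambda)(1-\lambda^N)} .
\]
Also, by \eqref{eq:disp},
\[
\big(zc^2(\lambda^{-1}-\lambda)\big)^2=(z-1)^2(z-\e^{\ii\omega_c})(z-\e^{-\ii\omega_c}).
\]
Let $d=d(\omega)\le1$ be the least of the three numbers $\frac12|\e^{\ii\omega}-\e^{\ii\varphi}|$, $\varphi\in\{0,\pm\omega_c\}$. Each of them has geometric mean $\frac12$, and $d$ dominates their product, so $\GM(d)\ge\frac18$. For every real $\varphi$, we have $|z-\e^{\ii\varphi}|\ge\frac12|\e^{\ii\omega}-\e^{\ii\varphi}|$. Consequently,
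\begin{equation}\label{eq:green}
|\tilde T_{ij}(\omega)|\le4|\lambda|^nd^{-2}.
\end{equation}

Suppose now that $|\omega|>\omega_c$. For $|\varphi|\le\omega_c$,
\[
|z+z^{-1}-2\cos\varphi|=|z-\e^{\ii\varphi}|\,|z-\e^{-\ii\varphi}|/\rho\ge d^2 .
\]
By \eqref{eq:disp}, the distance from $\lambda+\lambda^{-1}$ to $[-2,2]$ is then at least $d^2$. Its distance to $2\cos(\arg\lambda)$ is at most $|\lambda|^{-1}-|\lambda|\le2(|\lambda|^{-1}-1)$. Hence $|\lambda|^{-1}\ge1+d^2/2$, which gives $(1+n)^2|\lambda|^n\le Cd^{-4}$.

Let $W=Nd^{-6}$ for $|\omega|\le\omega_c$, and $W=d^{-6}$ otherwise. By \eqref{eq:green} and the last estimate,
\[
|\tilde T_{ij}|\le C\big(N^{-1}+(1+n)^{-2}\big)W
\]
almost everywhere. The factors in parentheses have a bounded sum over $j$. Using the sequence $p$ of fact (b) in every component, we obtain $\psi\le C\GM(W)\le 8^6CN^\alpha$.
\end{proof}

\section{Conclusion}

We asked how coarse the interfaces of an approximate composition can be. For stable, fully actuated linear networks and precisions below $1/(1+2\gamma)$, the convex program $\Psi$ answers the question up to a factor of order $\sqrt\Lambda$. The lower bound holds for every type of local abstraction, and the upper bound is reached by letting each component choose its own mismatch. Two case studies showed that the optimal alphabets can be much smaller than those of a plain grid. It remains open to find matching bounds for weakly actuated or nonlinear components, and to determine the trade-off between the size of the interfaces and the number of local states.

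\end{document}
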